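# The Width Needed to Merge Low-Dimensional Experts into One Dense Layer, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

How wide must a dense feed-forward network (FFN) be to replace a Mixture-of-Experts (MoE) layer? We answer this, up to logarithmic factors, in a model where each of $E$ experts has $w$ neurons and acts on $r$ features. A token carries Gaussian features for $k$ uniformly chosen experts, embedded linearly in a residual stream of dimension $d\ge Ckr$. Error is measured through linear readouts of those $k$ experts, and all weights are polynomially bounded. The critical width is
$$W=kw\,(1+Er/d).$$
Under an explicit embedding, arbitrary experts can be merged into one dense FFN of width $O(W)$ at any fixed relative error. Conversely, suppose $r$ and $w$ are at least logarithmic. Then every embedding fixed in advance admits experts that force width $W/\mathrm{polylog}$ on all one-hidden-layer students, gated or not, with any activations of at most linear growth. When $Er\ge d$, this exceeds the parameter-counting bound by a factor of $k$, up to logarithms. On the same experts, pruning needs the total width $Ew$, up to logarithms. We also locate the same threshold for random ReLU teachers at inverse-polylogarithmic error, and show that $O(k)$ dense layers remove the factor $k$ when the expert pool is large.

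## 1 Introduction

An MoE layer evaluates $k$ of its $E$ experts per token, but all $E$ must be stored. Kim et al. (2026) therefore convert trained MoE layers into dense FFNs. They select experts, average them within groups, concatenate the groups, and distill. Their student has the teacher's *active* width $kw$, although the teacher holds $Ew$ neurons. Their best students prune without merging and remain well below the teacher.

Their theory concerns which experts to select. It leaves open whether any dense FFN of that width could reproduce the layer, and whether a different merging rule could beat pruning. Work on computation in superposition suggests that dense neurons can be shared by rarely used circuits, but it does not determine the width needed for real-valued experts (Table 1).

**Table 1.** Work on running many sparsely used computations in a dense network.

| Work | Computations | Construction | Width lower bound |
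|---|---|---|---|
| Hänni et al. (2024) | Boolean | Proved | – |
| Adler and Shavit (2024) | Boolean | Proved | Parameter counting |
| Linsefors and Bushnaq (2025) | Real-valued | Informal estimate | – |
| Kim et al. (2026) | Trained experts | Empirical | – |
| **This work** | Real-valued, $r$-dimensional | Proved | $k$ times counting, up to logarithms, for one layer |

We study experts that each act on $r$ features stored in the residual stream. In the model of Section 3.1, with $d\ge Ckr$, polynomially bounded weights, and $r,w$ at least logarithmic, our key findings are:

1. **One dense layer needs width $W=kw(1+Er/d)$, up to logarithms.** A suitable embedding attains this width for all experts. No embedding fixed in advance does better (Theorems 4.1 and 4.2).
2. **Merging can beat pruning by a polynomial factor.** In the worst case, pruning needs width $Ew$ up to logarithms. Merging saves a factor of about $\min\{E/k,\ d/(kr)\}$. Under a random embedding, summing the weights of random ReLU experts achieves this saving (Theorem 4.3).
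3. **Simultaneous experts cost one layer a factor $k$ in parameters.** The experts have $\Theta(Ewr)$ parameters, but a single dense layer needs about $kEwr$. For large expert pools, $O(k)$ layers recover this factor (Theorem 4.4).

Our contributions are:

1. **A lower bound beyond parameter counting.** This is the main result. A neuron has $d$ gate weights, yet it can serve only about $d/(kr)$ experts when $k$ are active at once. The proof needs no incoherence assumption on the embedding.
2. **Matching constructions.** They are explicit and require no training.

## 2 Related work

**MoE pruning and merging.** Lasby et al. (2025) identify an error caused by tying the gates of merged experts. Kim et al. (2026) study dense students and prove properties of a log-determinant selection rule. These results analyze particular procedures, while our lower bound covers every bounded one-hidden-layer student.

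**Expressivity of MoE layers.** Boix-Adsera and Rigollet (2025) separate MoE layers of different granularity at equal active size. Boix-Adsera (2025) shows that inputs that are sparse in a dictionary can let an MoE approximate a dense layer. We use a block version of that input model and study the opposite conversion.

**Computation in superposition.** Elhage et al. (2022) proposed that dense networks simulate larger sparse ones. Hänni et al. (2024) and Adler and Shavit (2024) give Boolean constructions, and the latter prove lower bounds by counting parameters. Li et al. (2026) derive width thresholds for Boolean gates. Closest to our setting are Bushnaq and Mendel (2024) and Linsefors and Bushnaq (2025), who pack small real-valued networks into a large one and estimate the interference informally. Summing weights and silencing idle neurons with a bias are ideas from that line of work, and Theorem 4.3(a) is a rigorous one-layer form of its scaling estimate. To our knowledge, the matching lower bound is new.

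**Tools.** Our explicit construction uses two-level addressing, as in product-key memories (Lample et al., 2019). Testing shallow networks against oscillating functions follows Eldan and Shamir (2016). The capacity bound combines a block form of the reweighting of Cohen et al. (2015), matrix concentration (Tropp, 2012), and Maurey's sampling argument (Pisier, 1981).

## 3 Method

### 3.1 MoE-to-dense conversion

**Experts.** Fix an activation $\sigma$ with
$$|\sigma(u)-\operatorname{relu}(u)|\le \frac1{1+|u|}.\tag{1}$$
ReLU, SiLU and GELU all qualify. For $z\in\mathbb R^r$ write $\bar z=(z,1)$. Expert $e\in[E]$ is a gated network $f_e:\mathbb R^r\to\mathbb R^r$,
$$f_e(z)=\sum_{i=1}^w v_{e,i}\,\sigma(\langle g_{e,i},\bar z\rangle)\,\langle u_{e,i},\bar z\rangle .$$

**Tokens.** A *code* consists of matrices $U_e,V_e\in\mathbb R^{d\times r}$ and routing keys $\kappa_e\in\mathbb R^d$. It describes how the surrounding network writes and reads features, and the conversion may not change it. A token is
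$$x=\sum_{e\in S}(U_ez_e+\kappa_e),$$
where $S$ is a uniform $k$-subset of $[E]$ and the $z_e\sim\mathcal N(0,I_r)$ are independent. The experts in $S$ are the routed ones. The layer is meant to output $\sum_{e\in S}V_ef_e(z_e)$, and the result of expert $e$ is read with $V_e^\top$.

**Students.** A dense FFN of width $m$ is a map $\mathbb R^d\to\mathbb R^d$ of the form
$$F(x)=\sum_{j=1}^m b_j\,\sigma_j(\langle a_j,x\rangle+\beta_j)\,(\langle a_j',x\rangle+\beta_j').$$
Each $\sigma_j$ may be any measurable function with $|\sigma_j(u)|\le1+|u|$. This includes SwiGLU and ungated networks. We call $a_j$, $a_j'$ and $b_j$ the gate, up and down vectors.

The student is *pruned* if every $a_j$ is a multiple of some $U_eg^\circ_{e,i}$, where $g^\circ_{e,i}$ consists of the first $r$ entries of $g_{e,i}$. All its other parameters may be retrained.

**Error.** The student's error and the experts' mean energy are
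$$\operatorname{Err}(F)=\mathbb E\,\frac1k\sum_{e\in S}\|V_e^\top F(x)-f_e(z_e)\|^2,\qquad \operatorname{En}=\frac1E\sum_{e=1}^E\mathbb E\|f_e(z)\|^2 .$$
The zero student has error $\operatorname{En}$. A code or network is *$n$-bounded* if all its entries, weights and biases are at most $n$ in absolute value. Throughout,
$$n\ge\max\{E,w,d,2\},\qquad L=\log n,\qquad W=kw(1+Er/d).$$

### 3.2 Grouping

Fix a target relative error $\delta\in(0,1)$, and set
$$B=\lceil2k/\delta\rceil,\qquad P=\Big\lfloor \frac{d}{B(r+3)}\Big\rfloor .$$
Deal the experts round-robin into $B$ buckets. Within a bucket, give each expert a distinct label $(c_e,p_e)$, with *group* $c_e\le\lceil E/(BP)\rceil$ and *position* $p_e\le P$.

Each bucket owns $P$ slots of $r+1$ stream coordinates, and two address coordinates. A routed expert $e$ adds $\bar z_e$ to slot $p_e$ of its bucket and $(c_e,c_e^2)$ to the address. This defines $U_e$ and $\kappa_e$. Set $V_e=U_e$.

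Let $S_b$ be the set of routed experts in bucket $b$. Both
$$\nu_b=|S_b|\qquad\text{and}\qquad D_{b,c}=\sum_{e\in S_b}(c_e-c)^2$$
are linear functions of $x$.

### 3.3 Merging

**Tiled merging.** For the code above, create one unit $(b,c,i)$ for each bucket $b$, group $c$ and $i\in[w]$. On slot $p$ of bucket $b$, its gate, up and down vectors carry $g_{e,i}$, $u_{e,i}$ and $(v_{e,i},0)$, where $e$ is the expert labelled $(c,p)$. All other entries are zero. Finally, add
$$-M\,(D_{b,c}+\nu_b-1)\tag{2}$$
to the gate pre-activation, with $M$ large. This term moves the routing decision into the gate.

**Sum merging.** For an unstructured code and experts $f_e(z)=\sum_iv_{e,i}\operatorname{relu}(\langle\theta_{e,i},z\rangle)$, deal the experts round-robin into groups $G$ and set
$$F(x)=\sum_{G}\sum_{i=1}^w\Big(\sum_{e\in G}V_ev_{e,i}\Big)\operatorname{relu}\Big(\Big\langle\sum_{e\in G}U_e\theta_{e,i},\,x\Big\rangle-\tau\Big).\tag{3}$$
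The threshold $\tau$ suppresses interference. Averaging the gate vectors would instead divide each expert's signal by the group size.

## 4 Theoretical results

We state four results. Proofs are in Appendices A–D.

**Theorem 4.1 (Merging attains width $O(W)$).** *Let $0<\delta<1$ and $d\ge42kr/\delta$, and use the code of Section 3.2. For all $n$-bounded experts with $\operatorname{En}\ge1/n$, tiled merging gives a dense FFN with activation $\sigma$ such that*
$$m\le24W/\delta\qquad\text{and}\qquad\operatorname{Err}(F)\le\delta\operatorname{En}.$$
*The code and the FFN are $n^{O(1)}$-bounded.*

The construction gives each bucket only about a $1/k$ share of the stream, so most dense weights are zero. The next theorem shows that no other code avoids this waste.

**Theorem 4.2 (No single dense layer does better).** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $d\ge kr$ and $\min\{r,w\}\ge C\log n$. For every $n$-bounded code there are $(C\log n)$-bounded experts with $\operatorname{En}\ge1/2$ such that every $n$-bounded dense FFN with $\operatorname{Err}(F)\le\delta\operatorname{En}$ has width*
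$$m\ \ge\ \frac{c}{\log^{7/2}n}\;kw\Big(1+\frac{Er}{d}\Big).$$
*If the FFN is pruned, then $m\ge c\,Ew/\sqrt{\log n}$.*

Replacing $n$ by a fixed power of $n$ changes only constants, so the theorem applies to the class of students in Theorem 4.1. In this model, conversion at the active width is therefore possible, up to logarithms, exactly when $Er\lesssim d$. Likewise, a layer with $m=d\ge Ck(w+r)$ holds $d^2/(kwr)$ experts up to logarithms, whereas counting parameters allows $d^2/(wr)$.

The proof has three steps.

1. Each direction along which an expert oscillates needs a student gate aligned with it.
2. To stay aligned while $k-1$ other experts are present, that gate must be nearly silent on most experts.
3. Such gates can be described, for the purpose of alignment, with about $d/k$ bits. Matching one random direction costs about $r$ bits, so each gate serves about $d/(kr)$ experts.

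**Theorem 4.3 (Random teachers have the same threshold).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge kr$ and $r\ge C\log n$. Draw all code entries independently from $\mathcal N(0,1/d)$. Let*
$$f_e(z)=\sum_{i=1}^wv_{e,i}\operatorname{relu}(\langle\theta_{e,i},z\rangle),$$
*with all $v_{e,i},\theta_{e,i}$ independent and uniform in $\{\pm r^{-1/2}\}^r$, so that $\mathbb E\operatorname{En}=w/2$.*

*(a) For every multiple $m\le Ew$ of $w$, sum merging into $m/w$ groups with a suitable $\tau$ gives*
$$\mathbb E\operatorname{Err}(F)\le C\,w\,(W/m)\log^3n.$$

*(b) With probability at least $1-C/n$, we have $\operatorname{Err}(F)\ge cw/\log^2n$ for every $n$-bounded FFN of width at most $cW/\log^3n$, and for every $n$-bounded pruned FFN of width at most $Ew/2$.*

At inverse-polylogarithmic relative error, the threshold $W$ thus requires neither a designed code nor adversarial experts.

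**Theorem 4.4 (Depth recovers the factor $k$).** *Let $0<\delta<1$, $d\ge42kr/\delta$ and $1\le\ell\le k$. There is a code under which all $n$-bounded experts with $\operatorname{En}\ge1/n$ admit a stack of $3\ell$ residual dense FFNs, with activations $\sigma$ and ReLU, of total width*
$$O\Big(\ell d+\frac{kw}{\delta}\Big(1+\frac{Er}{\ell d}\Big)\Big).$$
*The code and the stack are $n^{O(1)}$-bounded. The stack's total update $F(x)$ to the stream satisfies $\operatorname{Err}(F)\le\delta\operatorname{En}$ and*
$$\mathbb E\Big\|F(x)-\sum_{e\in S}V_ef_e(z_e)\Big\|^2\le2\delta k\operatorname{En}.$$

With $\ell=1$, three layers reproduce the whole output vector. With $\ell=k$, fixed $\delta$ and $Ewr\ge kd(d+w)$, the total width is $O(Ewr/d)$. The restriction to one hidden layer in Theorem 4.2 therefore cannot be dropped.

## 5 Conclusion

For low-dimensional experts under a fixed linear code, the worst-case width of a single bounded dense layer is $kw(1+Er/d)$, up to logarithms. This is near the active width when the features of all experts fit in the stream together. It is near the total width when the features of one token fill the stream. In between, merging can be much narrower than pruning, and additional depth can save a further factor of up to $k$.

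## 6 Limitations

The model assumes planted uniform routing, equal router weights and Gaussian features. We have not measured $r$ in trained models, so the results do not predict which recipe wins on a given checkpoint.

The one-layer upper bounds control the routed readouts only, and other output directions may carry large interference. Our full-vector guarantee uses three layers.

The lower bound requires a code fixed before the experts, bounded weights, and at least logarithmic $r$ and $w$. We do not close the logarithmic gap, determine the optimal dependence on $\delta$, or prove that the depth trade-off is optimal.

## A Tiled merging (Proof of Theorem 4.1)

**Step 1: Size.** We have $B\le3k/\delta$ and $r+3\le4r$. Hence $P\ge1$, and so $P\ge d/(2B(r+3))$. The code uses $B(P(r+1)+2)\le d$ coordinates. The width is
$$Bw\Big\lceil\frac E{BP}\Big\rceil\le Bw+\frac{Ew}P\le Bw\Big(1+\frac{8Er}d\Big)\le\frac{24W}\delta .$$

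**Step 2: Collisions.** A bucket contains at most $\lceil E/B\rceil-1\le(E-1)/B$ experts besides a given one. So for an expert $e$ in bucket $b$,
$$\mathbb E[\nu_b-1\mid e\in S]\le\frac{k-1}B\le\frac\delta2 .\tag{4}$$

**Step 3: Suppressed units.** For $M'\ge M\ge1$ and all $u$,
$$|\sigma(u-M')|\le3(1+u^2)/M.\tag{5}$$
Indeed, by (1) the left side is at most $2/M$ when $u\le M/2$. Otherwise it is at most $u+1\le2u(u+1)/M$.

Let $e\in S$ lie in bucket $b$. Only units of bucket $b$ write to its slot. There are two cases.

- If $\nu_b=1$, the offset (2) vanishes for $c=c_e$. The units $(b,c_e,i)$ then compute the neurons of expert $e$ and contribute exactly $f_e(z_e)$ to the readout. All other units of the bucket have offset at most $-M$.
- If $\nu_b\ge2$, all units of the bucket have offset at most $-M$.

Therefore
$$V_e^\top F(x)=\mathbf 1\{\nu_b=1\}\,f_e(z_e)+R_e,\tag{6}$$
where $R_e$ comes from at most $n^2$ suppressed units. Given $S$, their pre-activations without the offset are Gaussian, with mean and variance $n^{O(1)}$. By (5), $\|R_e\|_{L^2}\le n^{O(1)}/M$.

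**Step 4: Error.** Since $z_e$ is independent of $S$, (4) and (6) give
$$\sqrt{\operatorname{Err}(F)}\le\sqrt{\delta\operatorname{En}/2}+n^{O(1)}/M.$$
The assumptions imply $\delta\ge1/n$, so $\delta\operatorname{En}\ge n^{-2}$. Taking $M$ to be a large enough fixed power of $n$ completes the proof. ∎

## B The lower bound (Proof of Theorem 4.2)

Assume $d\ge kr$ and $r\ge48L$, and that $n$ is large. The last condition follows from $n\ge r\ge C\log n$. Since $W\le2Ew\le2n^2$, we need only consider widths $m\le2n^2$.

Fix an $n$-bounded code. There is an absolute constant $C_0$ such that, for any fixed $S$, each unit of an $n$-bounded student contributes a function of $L^2$ norm at most $n^{C_0}$ to each readout. Set
$$t=8\sqrt{(C_0+6)L},\qquad\varphi(u)=\sqrt2\cos(tu).$$
Norms and inner products of functions are taken under the standard Gaussian measure. In particular, $\|\varphi\|^2=1+\exp(-2t^2)$.

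We consider experts of the form
$$f_e(z)=\sum_{i=1}^Nv_{e,i}\,\psi(\langle\theta_{e,i},z\rangle),\qquad N\le w,\quad\|\psi\|\le2,\tag{7}$$
and write $\rho=\langle\psi,\varphi\rangle$. The $v_{e,i}$ are unit vectors. The *directions* $\theta_{e,i}$ are independent and uniform in $\{\pm r^{-1/2}\}^r$.

By Hoeffding's inequality, every fixed unit vector $y$ satisfies
$$\Pr\big(|\langle\theta_{e,i},y\rangle|\ge\tfrac12\big)\le2\exp(-r/8)\le2n^{-6}.\tag{8}$$
So with probability at least $1-2n^{-3}$ the directions are *separated*, meaning that $|\langle\theta_{e,i},\theta_{e,i'}\rangle|\le1/2$ for all $e$ and $i\ne i'$.

**Definition B.1.** Let $e\in S$. A vector $a\in\mathbb R^d$ *covers $(e,i)$ under $S$* if some $\zeta\in\mathbb R$ satisfies
$$\|\zeta U_e^\top a-\theta_{e,i}\|^2+\sum_{e'\in S\setminus\{e\}}\|\zeta U_{e'}^\top a\|^2\le\frac1{16}.\tag{9}$$
For a student $F$, let $\pi(F)$ be the probability that one of its gate vectors covers $(e,i)$ under $S$, for uniform $S$, $e\in S$ and $i\in[N]$.

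Condition (9) says that $\theta_{e,i}$, viewed in $\mathbb R^{kr}$, lies within $1/4$ of the line spanned by $(U_{e'}^\top a)_{e'\in S}$. Two unit vectors within $1/4$ of one line have inner product at least $7/8$ in absolute value. Hence a line is this close to at most one of a family of separated directions.

### B.1 Uncovered directions cause error

**Lemma B.2.** *Let $G(z)=h(\langle\alpha,z\rangle)(\langle\alpha',z\rangle+\beta')$ be square-integrable. If the unit vector $\theta$ is at distance at least $1/4$ from $\mathbb R\alpha$, then*
$$|\mathbb E\,G(z)\varphi(\langle\theta,z\rangle)|\le3n^{-C_0-6}\|G\|.$$

*Proof.* Let $\theta_\perp$ be the component of $\theta$ orthogonal to $\alpha$. Write $z=z'+Y\theta_\perp/\|\theta_\perp\|$, where $z'\perp\theta_\perp$ and $Y$ is standard normal and independent of $z'$. Then $G=G_0(z')+G_1(z')Y$, with $\|G\|^2=\|G_0\|^2+\|G_1\|^2$.

Put $u=t\|\theta_\perp\|\ge t/4$. Integrating over $Y$ first gives
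$$|\mathbb E\,G\exp(\mathrm it\langle\theta,z\rangle)|\le\exp(-u^2/2)\,(\|G_0\|+u\|G_1\|)\le2\exp(-u^2/4)\|G\|.$$
Finally, $\exp(-u^2/4)\le\exp(-t^2/64)=n^{-C_0-6}$ and $2\sqrt2<3$. ∎

**Lemma B.3.** *If the directions are separated, every $n$-bounded student of width at most $2n^2$ satisfies*
$$\operatorname{Err}(F)\ge\rho^2N(1-\pi(F))-1/n.$$

*Proof.* Fix $S$ and $e\in S$. Let $I$ be the set of $i$ such that no gate vector covers $(e,i)$ under $S$. Define
$$\chi=\sum_{i\in I}v_{e,i}\,\varphi(\langle\theta_{e,i},z_e\rangle).$$
Given $S$, every student unit has the form in Lemma B.2 as a function on $\mathbb R^{kr}$. Thus
$$|\langle V_e^\top F,\chi\rangle|\le3mNn^{-6}=O(n^{-3}).$$
By separation, the same lemma bounds all cross terms between different directions. So
$$\langle f_e,\chi\rangle=\rho|I|+O(n^{-3}),\qquad\|\chi\|^2=|I|+O(n^{-3}).$$
Since $|\rho|\le3$,
$$\|f_e-V_e^\top F\|^2\ge2\rho\langle f_e-V_e^\top F,\chi\rangle-\rho^2\|\chi\|^2\ge\rho^2|I|-1/n.$$
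Now average over $S$ and $e$. ∎

### B.2 Useful gates are nearly silent on most experts

Say that $a$ *serves* $(e,i)$ if it covers $(e,i)$ with probability at least $n^{-3}$ over a uniform $S\ni e$. This property is unchanged when $a$ is multiplied by a nonzero scalar. Put $\Xi=17LE/k$.

**Lemma B.4.** *If $a$ serves $(e_0,i)$, then $U_{e_0}^\top a\ne0$. If $a$ is scaled so that $\|U_{e_0}^\top a\|=1$, then*
$$\sum_{e=1}^E\min\{1,\|U_e^\top a\|^2\}\le\Xi.\tag{10}$$

*Proof.* Condition (9) forces $|\zeta|\,\|U_{e_0}^\top a\|\ge3/4$, which gives the first claim. For $k=1$, (10) is trivial, so let $k\ge2$.

Put $y_e=\min\{1,\|U_e^\top a\|^2\}$, and let $\bar y$ be its mean over $e\ne e_0$. Covering implies $\sum_{e\in S\setminus\{e_0\}}y_e\le1/9$. We apply Markov's inequality, the bound $\exp(-y)\le1-y/2$ on $[0,1]$, and Maclaurin's inequality for elementary symmetric means:
$$n^{-3}\le\exp(1)\,\mathbb E\prod_{e\in S\setminus\{e_0\}}(1-y_e/2)\le\exp(1)\,(1-\bar y/2)^{k-1}.$$
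Hence $(k-1)\bar y\le2+6L\le8L$. The sum in (10) is at most $1+16LE/k\le\Xi$. ∎

### B.3 The capacity of one gate

Say that $a$ *matches* expert $e$ if $\|U_e^\top a\|\ge1$ and the line $\mathbb R\,U_e^\top a$ passes within $1/4$ of some $\theta_{e,i}$.

**Lemma B.5.** *Let $\gamma\in(0,1)$. For any $U_1,\dots,U_E$ there is a set $X$ of at most $\gamma E$ experts with the following property. With probability at least $1-2/n$ over the directions, every $a\in\mathbb R^d$ satisfying (10) matches at most*
$$T=O\Big(\frac{dL^3}{\gamma kr}\Big)$$
*experts outside $X$.*

*Proof.* Put $\lambda=d/(\gamma E)$ and $\Delta=\lambda\Xi=17Ld/(\gamma k)\ge1$. Define
$$q=\lceil8d\log(8d)\rceil,\qquad s=\lceil8q\Delta/d\rceil+\lceil1024\Delta\rceil,\qquad T=32(5s+1)L/r.$$
Then $s=O(\Delta L)$, so $T$ has the stated size. We proceed in four steps.

**Step 1: Balance the code.** For $\mu>0$ and $\omega\in[0,\infty)^E$, let
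$$A=\mu I+\sum_e\exp(-\omega_e)U_eU_e^\top,\qquad Y_e=\exp(-\omega_e/2)A^{-1/2}U_e.$$
Choose $\omega$ to minimize $\log\det A+\lambda\sum_e\omega_e$. A minimizer exists because $\log\det A\ge d\log\mu$.

The partial derivative in $\omega_e$ is $\lambda-\|Y_e\|_F^2$. Thus $\|Y_e\|_F^2\le\lambda$ for all $e$, with equality on $X_\mu=\{e:\omega_e>0\}$. Since $\sum_e\|Y_e\|_F^2\le d$, we get $|X_\mu|\le\gamma E$.

Fix a set $X$ that equals $X_\mu$ for arbitrarily small $\mu$. Call a choice of directions *bad* if the conclusion fails for this $X$, and fix a witness $a$ for each bad choice. There are finitely many choices of directions. We may therefore fix one $\mu$ with $X_\mu=X$ and $\mu\|a\|^2\le1$ for all witnesses.

Let $(y_c)$ list the columns of all the $Y_e$ and of $\sqrt\mu A^{-1/2}$. There are at most $2n^2$ of them, and $\sum_cy_cy_c^\top=I$.

**Step 2: Split a witness into a sparse part and a short part.** Independently of the directions, draw $q$ independent indices $c_j$, each equal to $c$ with probability $\|y_c\|^2/d$. Put
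$$\tilde y_j=\sqrt{d/q}\;y_{c_j}/\|y_{c_j}\|,\qquad H=\sum_j\tilde y_j\tilde y_j^\top .$$

We use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite $d\times d$ matrices have norm at most $R$, and their sum has mean $I$. Then the sum has an eigenvalue at most $1/2$ with probability at most $d\exp(-1/(8R))$. Here $R=d/q$, so $H\succeq I/2$ with probability at least $7/8$.

Fix a bad choice with witness $a$, and put $b=A^{1/2}a$. Then $Y_e^\top b=\exp(-\omega_e/2)U_e^\top a$. Call $y_c$ *heavy* if it is a column of some $Y_e$ with $\|U_e^\top a\|\ge1$, and *light* otherwise. By (10),
$$\sum_{\text{heavy}}\|y_c\|^2\le\lambda\Xi=\Delta,\qquad\sum_{\text{light}}\langle y_c,b\rangle^2\le\Xi+\mu\|a\|^2\le2\Xi .$$
Applying Markov's inequality twice, with probability at least $5/8$ all of the following hold:

- $H\succeq I/2$;
- at most $8q\Delta/d$ draws are heavy;
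- $\sum_{j\text{ light}}\langle\tilde y_j,b\rangle^2\le16\Xi$.

On this event, split the identity
$$b=\sum_j\langle\tilde y_j,b\rangle H^{-1}\tilde y_j$$
into its heavy terms $b_1$ and its light terms $b_2$. The vector $b_1$ is a combination of at most $8q\Delta/d$ vectors $H^{-1}y_c$. The matrix with columns $H^{-1}\tilde y_j$ has squared operator norm $\|H^{-1}\|\le2$, so $\|b_2\|^2\le32\Xi$.

**Step 3: Sparsify the short part.** If $b_2=0$, set $\hat b_2=0$. Otherwise, let $Z=\langle y_c,b_2\rangle y_c/p_c$ with probability $p_c=\langle y_c,b_2\rangle^2/\|b_2\|^2$. Then $\mathbb EZ=b_2$, and for every $e$,
$$\mathbb E\|Y_e^\top Z\|^2\le\|b_2\|^2\sum_c\|Y_e^\top y_c\|^2=\|b_2\|^2\|Y_e\|_F^2\le32\Delta .$$
Let $\hat b_2$ be the average of $\lceil1024\Delta\rceil$ independent copies of $Z$, and put $\hat b=b_1+\hat b_2$. For each $e$ we have $\mathbb E\|Y_e^\top(\hat b-b)\|^2\le1/32$. Hence
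$$\|Y_e^\top(\hat b-b)\|\le1/4\tag{11}$$
with probability at least $1/2$. Some outcome therefore satisfies (11) for at least $T/2$ of the experts outside $X$ that $a$ matches.

For such an expert, $Y_e^\top b=U_e^\top a$ has norm at least $1$. Projecting the matched direction $\theta_{e,i}$ onto its line gives $0<|\zeta|\le1$ with $\|\zeta Y_e^\top b-\theta_{e,i}\|\le1/4$. By (11),
$$\|\zeta Y_e^\top\hat b-\theta_{e,i}\|\le1/2.\tag{12}$$

Take any closed orthant of $\mathbb R^{Er}$ containing $(Y_e^\top\hat b)_{e\in[E]}$. Each coordinate of block $e$ where the orthant's sign differs from that of $\operatorname{sign}(\zeta)\theta_{e,i}$ contributes at least $1/r$ to the square of the left side of (12). So the signs in block $e$ differ from those of $\theta_{e,i}$ or $-\theta_{e,i}$ in at most $r/4$ places. When this holds for some $i$, we say that the orthant *hits* $e$.

**Step 4: Count orthants.** Fix the draws of Step 2. The vector $\hat b$ lies in the span of $s$ members of the dictionary $\{y_c\}\cup\{H^{+}y_c\}$, where $H^+$ is the pseudoinverse. This dictionary has at most $4n^2$ members and does not depend on the directions.

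An arrangement of at most $n^2$ hyperplanes through the origin cuts a space of dimension at most $s$ into at most $(2n^2)^s$ open cells, and their closures cover the space. So all possible vectors $(Y_e^\top\hat b)_e$ are covered by a fixed family of at most
$$(4n^2)^s(2n^2)^s\le\exp(5sL)$$
closed orthants.

A fixed orthant hits different experts independently. By Hoeffding's inequality, each is hit with probability at most $2N\exp(-r/8)$. Since $2EN\le n^3\le\exp(r/16)$, the probability of at least $T/2$ hits is at most
$$\big(2EN\exp(-r/8)\big)^{\lceil T/2\rceil}\le\exp(-rT/32).$$
By the choice of $T$, some orthant in the family has $T/2$ hits with probability at most $1/n$.

Steps 2 and 3 show that this event has probability at least $\frac58\Pr(\text{bad})$, jointly over the directions and the draws. Hence $\Pr(\text{bad})\le2/n$. ∎

### B.4 Few directions are covered

**Proposition B.6.** *Let $\gamma\in(0,1)$. With probability at least $1-3/n$, the directions are separated and every student of width $m\le2n^2$ satisfies*
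$$\pi(F)\le\gamma+\frac2n+O\Big(\frac{L^3}\gamma\cdot\frac{mw}{NW}\Big).\tag{13}$$
*On the same event, $\pi(F)\le m/(EN)$ whenever every gate vector is a multiple of some $U_e\theta_{e,i}$.*

*Proof.* Assume separation and the conclusion of Lemma B.5.

Under a fixed $S$, directions of different experts are orthogonal in $\mathbb R^{kr}$. So each gate vector covers at most one pair, and $\pi(F)\le m/(kN)$. If $Er\le d$, then $W\le2kw$ and (13) follows.

Now suppose $Er>d$, so that $W\le2kwEr/d$. Take a gate vector $a$ that serves some pair. Scale it so that the smallest value of $\|U_e^\top a\|$ over the experts it serves is $1$. It then satisfies (10), by Lemma B.4, and it matches every expert it serves. By separation, it serves at most one direction per expert. So it serves at most $T$ pairs with $e\notin X$.

A pair that no gate serves is covered with probability at most $mn^{-3}\le2/n$. Therefore
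$$\pi(F)\le\gamma+\frac2n+\frac{mT}{EN},$$
which gives (13).

For the last claim, let $e'\ne e$. The vector $U_{e'}^\top U_e\theta_{e,i}$ is independent of $\theta_{e',i'}$. Apply (8) to all of the at most $n^4$ such combinations. Except with probability $2n^{-2}$, no $U_e\theta_{e,i}$ ever covers a direction of another expert. By separation, it can cover at most one direction of its own expert, over all $S$. Thus $\pi(F)\le m/(EN)$.

The three failure probabilities sum to at most $3/n$. ∎

### B.5 Completing the proof

Set $\gamma=(1-\delta)/20$. Constants in this subsection may depend on $\delta$.

**Step 1: Build the profile.** Choose a constant $K$ such that a standard normal $Z$ satisfies $2\sqrt2\Pr(|Z|>K)^{1/2}\le\gamma/3$. Interpolate $\varphi$ linearly on $[-K,K]$ with mesh at most $\gamma/(6t)$, and extend it by constants. The result is within $2\gamma/3$ of $\varphi$ in norm. It is a sum of $O(t)$ ReLU units, one of them constant, with coefficients $O(t)$.

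Replace each $\operatorname{relu}(u)$ by $\sigma(Ru)/R$. By (1), this changes each unit by at most $1/R$. A choice $R=O(t^2)$ therefore gives a function $\psi$ with $\|\psi-\varphi\|\le\gamma$. It uses $J=O(\sqrt L)$ units with weights $O(L)$. For large $n$,
$$\rho\ge1-\gamma,\qquad\|\psi\|\le1+2\gamma .$$

**Step 2: Choose the experts.** Put $N=\lfloor w/J\rfloor\ge w/(2J)$. The functions (7) are then $O(L)$-bounded experts of width at most $w$, with all up vectors equal to $(0,\dots,0,1)$.

Draw the $v_{e,i}$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. Then $\mathbb E\operatorname{En}=N\|\psi\|^2$. By Markov's inequality, with probability at least $\gamma/2$,
$$\operatorname{En}\le(1+\gamma)(1+2\gamma)^2N\le(1+6\gamma)N.$$
Since $\gamma/2>3/n$, we can fix experts satisfying both this bound and Proposition B.6. Lemma B.3 applied to $F=0$ gives $\operatorname{En}\ge1/2$.

**Step 3: Bound the width.** Suppose $\operatorname{Err}(F)\le\delta\operatorname{En}$. Lemma B.3 gives
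$$1-2\gamma-\pi(F)-1/n\le\delta+6\gamma,$$
so $\pi(F)\ge3\gamma$. By (13),
$$m=\Omega\Big(\frac{NW}{wL^3}\Big)=\Omega\Big(\frac W{L^{7/2}}\Big).$$
If $F$ is pruned, its gate vectors are multiples of the vectors $U_e\theta_{e,i}$. Then $m\ge3\gamma EN=\Omega(Ew/\sqrt L)$. ∎

## C Random teachers (Proof of Theorem 4.3)

### C.1 Upper bound

We use two standard facts.

- If $\Phi$ has $d$ rows and independent $\mathcal N(0,1/d)$ entries, then $\langle\Phi y,\Phi y'\rangle$ has mean $\langle y,y'\rangle$ and variance at most $2\|y\|^2\|y'\|^2/d$.
- A polynomial $\xi$ of degree at most $3$ in Gaussian variables satisfies $\|\xi\|_p\le p^{3/2}\|\xi\|_2$ for $p\ge2$ (Janson, 1997, Chapter 5).

Let $B=m/w$ be the number of groups. Each has size at most $s=\lceil E/B\rceil\le2E/B$. Set
$$\eta=4skr/d,\qquad p=L+2,\qquad\tau=\exp(1)\,p^{3/2}\sqrt\eta .$$

**Step 1: Input interference.** The activation of unit $(G,i)$ in (3) is
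$$h_{G,i}=\operatorname{relu}\Big(\sum_{e\in G\cap S}\langle\theta_{e,i},z_e\rangle+\xi_{G,i}-\tau\Big),$$
where $\xi_{G,i}$ is the interference. Condition on $S$ and the directions. Then $\xi_{G,i}$ is a polynomial of degree at most $3$ in the code and the features. The first fact gives $\mathbb E\xi_{G,i}^2\le2sk(r+1)/d\le\eta$. The second gives
$$\mathbb E\operatorname{relu}(\xi_{G,i}-\tau)^2\le\tau^{2-p}\,\mathbb E|\xi_{G,i}|^p\le\tau^2/n.$$
Consequently,
$$\mathbb Eh_{G,i}^2\le2|G\cap S|+2\tau^2/n.\tag{14}$$

Let $G(e)$ be the group of $e$, and put $o_e=\sum_iv_{e,i}h_{G(e),i}$. As in (4), a routed expert shares its group with at most $k/B$ other routed experts on average. The $v_{e,i}$ are independent centered unit vectors, independent of the activations. Since ReLU is 1-Lipschitz,
$$\mathbb E\big[\|o_e-f_e(z_e)\|^2\mid e\in S\big]\le3w\,(k/B+\eta+\tau^2).\tag{15}$$

**Step 2: Output interference.** We have $F(x)=\sum_{e'}V_{e'}o_{e'}$, and the $V_{e'}$ are independent of the $o_{e'}$. Apply the first fact to each of the $r$ readout coordinates, and then use (14). For every $S$,
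$$\mathbb E\|V_e^\top F(x)-o_e\|^2\le\frac{2r}d\sum_{e'}\mathbb E\|o_{e'}\|^2\le\frac{4rw}d\,(sk+\tau^2)\le w(\eta+4\tau^2).\tag{16}$$

Together, (15) and (16) give
$$\mathbb E\operatorname{Err}(F)=O\big(w(k/B+L^3\eta)\big)=O\big(wL^3W/m\big).$$

### C.2 Lower bound

The code is $n$-bounded except with probability at most $1/n$. Condition on such a code, and use Appendix B with $\psi=\operatorname{relu}$, $N=w$ and $\gamma=1/4$.

Let $g(u)=u\exp(-u^2/2)/\sqrt{2\pi}$. Integrating by parts twice,
$$\rho=\sqrt2\int_0^\infty g(u)\cos(tu)\,du=-\frac{\sqrt2}{t^2}\Big(g'(0)+\int_0^\infty g''(u)\cos(tu)\,du\Big).$$
The last integral tends to zero as $t\to\infty$, and $g'(0)>0$. So $\rho^2=\Omega(L^{-2})$.

For small enough $c$, Proposition B.6 gives $\pi(F)\le1/2$ in both cases of part (b). Lemma B.3 then yields
$$\operatorname{Err}(F)\ge\rho^2w/2-1/n=\Omega(w/L^2).\qquad∎$$

## D Trading width for depth (Proof of Theorem 4.4)

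**Step 1: The code.** Use the $B=\lceil2k/\delta\rceil$ buckets of Section 3.2. Put
$$B'=\lceil B/\ell\rceil,\qquad P=\Big\lfloor\frac d{2B'(2r+1)}\Big\rfloor\ge1,$$
and label the experts of each bucket by $(c_e,p_e)$ using this $P$.

Each bucket owns one register with $r+1$ input, four address and $r$ output coordinates. A routed expert adds $\bar z_e$ to the input and $(c_e,c_e^2,p_e,p_e^2)$ to the address. The matrix $V_e$ selects the output coordinates. The registers use $B(2r+5)\le d/2$ coordinates.

The remaining coordinates start at zero and hold $B'$ lanes of $P$ slots. Each slot has $r+1$ input and $r$ output coordinates.

**Step 2: The layers.** Process the buckets in $\ell$ rounds, with at most one bucket per lane in each round. Define
$$\Gamma_{b,p}=\operatorname{relu}\Big(2-\nu_b-\sum_{e\in S_b}(p_e-p)^2\Big).$$
This is a ReLU of an affine function of the register. If $\nu_b\ge1$, it equals $1$ when $S_b$ is a single expert with position $p$, and $0$ otherwise. Each round has three layers.

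1. Add $\Gamma_{b,p}$ times the register input to the input of slot $p$.
2. Apply the tiled units of Section 3.3 with gate offset $-MD_{b,c}$, reading slot inputs and writing slot outputs.
3. Add $\Gamma_{b,p}$ times the output of slot $p$ to the register output. In the same layer, subtract every lane coordinate from itself, using units with constant gate $1$.

Each round ends with all lanes exactly zero and all register inputs and addresses unchanged.

The first and third layers use at most $3d$ units per round. The second layers use at most $Bw+Ew/P$ units in total. Since $P\ge d/(4B'(2r+1))$ and $B'\le2B/\ell$, the total width is as stated.

**Step 3: Error.** If $\nu_b\ne1$, the slot inputs remain zero, so the bucket outputs zero. If $S_b=\{e\}$, the bucket outputs $f_e(z_e)$ plus the contribution of suppressed units. By (5), that contribution has $L^2$ norm at most $n^{O(1)}/M$. Thus (6) holds, and the bound on $\operatorname{Err}(F)$ follows as in Appendix A.

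Apart from the suppressed units, the squared error of the full vector is
$$\sum_{b:\,\nu_b\ge2}\Big\|\sum_{e\in S_b}f_e(z_e)\Big\|^2\le\sum_b\sum_{e\in S_b}2(\nu_b-1)\|f_e(z_e)\|^2 .$$
By (4), its expectation is at most $\delta k\operatorname{En}$. For a large enough $M=n^{O(1)}$, the total error is at most $2\delta k\operatorname{En}$. ∎
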